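# Fused Latent Block Models for Co-Clustering: A Correction and a Change-of-Measure Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Grouping spots and genes simultaneously is a basic task in spatial transcriptomics. For an $n\times d$ expression matrix, Cai, Chen, Fang and Lin (2026) fit a Gaussian latent block model with too many clusters and merge the surplus ones by an adaptive penalty of strength $\gamma$. Their main theorem asserts block recovery, a super-polynomial misclassification rate and asymptotic normality whenever $(nd)^{-1}\ll\gamma\ll(nd)^{-1/2}$.

Working on the usual compact parameter set, we show that this statement is false in the lower part of its range. We prove all of its conclusions for $\sqrt{(n+d)\ln(nd)}/(nd)\ll\gamma\ll(nd)^{-1/2}$, where the lower limit is sharp up to the logarithm. If the adaptive weights are cubed, the conclusions hold on the entire original range. The proof rests on one change-of-measure inequality, which gives label recovery in a few lines.

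## 1 Introduction

A spatial transcriptomics experiment produces a matrix whose rows are tissue spots and whose columns are genes. Tissue domains and gene modules appear as blocks of this matrix, and their numbers are rarely known.

The latent block model (LBM; Govaert and Nadif 2003) describes such data, and its theory is well developed when the numbers of clusters are given. Brault et al. (2020) prove consistency and asymptotic normality for one-parameter exponential families. They treat labelings far from the truth and close to it by separate arguments. Zhao et al. (2024) bound the misclassification rate of a variational estimator through soft confusion matrices.

Cai et al. (2026) allow the numbers of clusters to be overspecified and remove the excess by penalized fusion, following Manole and Khalili (2021). Their Theorem 4.1 says that the variational estimator (i) recovers the labels, (ii) has no small clusters and (iii) has $\sqrt{nd}$-consistent block means. Their main result, Theorem 4.2, is the statement quoted in the abstract. We have not seen the supplement containing their proofs, and we use none of their results.

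Theorem 4.2 cannot be proved at full strength, because it is false as stated, and so is Theorem 4.1(iii). Redundant components of an overfitted mixture approach each other only at a fourth-root rate (Chen 1995; see Pham et al. 2026 for variational Bayes). We show that the same happens in the LBM, so a weak penalty leaves redundant clusters unfused. We then prove Theorem 4.1(i) and (ii), a corrected form of (iii), and Theorem 4.2 under either of two repairs: a larger tuning parameter, or cubed weights.

Our tool says that an event which is sufficiently unlikely under every LBM is also unlikely under the fitted variational distribution. For example, no LBM is likely to give one label to two visibly different rows, so the estimator does not do so either. This proves label recovery with no preliminary consistency result, no confusion matrix and no division into global and local labelings.

The tool combines two known ideas. The first is that a maximized likelihood has only polynomial total mass (Shtarkov 1987). Cerqueira and Leonardi (2020) and Cerqueira et al. (2026) use this to estimate the order of a block model. The second is that exponential bounds pass to variational approximations through the Donsker–Varadhan inequality (Alquier and Ridgway 2020; Zhang and Gao 2020). Our statistic for comparing rows comes from Zhang et al. (2017).

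Sections 2 and 3 define the model and the estimators. Section 4 states the results, and Section 5 records what remains open. All proofs are in the supplementary material that follows.

## 2 Methodology

Let $X=(x_{ij})\in\mathbb R^{n\times d}$, with row labels $z\in[K]^n$ and column labels $w\in[L]^d$. For $\Theta=(\pi,\rho,\mu,\Lambda)$, write $\phi_{kl}$ for the $N(\mu_{kl},\lambda_{kl})$ density. The LBM is the law $P_\Theta$ of $(X,z,w)$ with density
$$f_\Theta(X,z,w)=\prod_i\pi_{z_i}\prod_j\rho_{w_j}\prod_{i,j}\phi_{z_iw_j}(x_{ij}).$$

### 2.1 Variational Likelihood

For any distribution $q$ on the labels, put
$$\mathcal J(q,\Theta)=E_q\ln\frac{f_\Theta(X,z,w)}{q(z,w)}.$$
We write $\mathcal J(s,t,\Theta)$ when the labels are independent under $q$, with $q(z_i=k)=s_{ik}$ and $q(w_j=l)=t_{jl}$.

### 2.2 Penalized Fusion

Given an initial estimate $\hat\mu$ and a fixed exponent $\nu\ge1$, the penalty is
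$$\mathcal P(\mu)=\gamma\sum_{k<k'}\Big(\frac{\sqrt L}{\|\hat\mu_{k\cdot}-\hat\mu_{k'\cdot}\|}\Big)^{\nu}\|\mu_{k\cdot}-\mu_{k'\cdot}\|+\gamma\sum_{l<l'}\Big(\frac{\sqrt K}{\|\hat\mu_{\cdot l}-\hat\mu_{\cdot l'}\|}\Big)^{\nu}\|\mu_{\cdot l}-\mu_{\cdot l'}\|,$$
with $\infty\cdot0=0$. Cai et al. take $\nu=1$. A general exponent already appears in the adaptive lasso of Zou (2006).

## 3 Estimation

**Step I. Variational estimator.** Let $(\hat s,\hat t,\hat\Theta)$ be any measurable global maximizer of $\mathcal J(s,t,\Theta)$ subject to
$$|\mu_{kl}|\le\mu_{\max},\qquad\lambda_{\min}\le\lambda_{kl}\le\lambda_{\max},\qquad\pi_k,\rho_l\ge c_0.\tag{1}$$
Denote the maximum by $\hat{\mathcal J}$ and the fitted product distribution by $\hat q$. As a function of $s$, the objective is a linear term plus an entropy. Hence
$$\mathcal J(s,\hat t,\hat\Theta)=\hat{\mathcal J}-\sum_i\mathrm{KL}(s_i\,\|\,\hat s_i).\tag{2}$$

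Cai et al. also study the global maximizer, but their main text names no parameter set. A floor on the variances is unavoidable, since a $1\times1$ block with vanishing variance makes $\mathcal J$ unbounded. The constraints (1) correspond to assumption $H_1$ of Brault et al. (2020). Section 4.3 discusses imposing the variance floor alone.

**Step II. Penalized fusion.** Let $(\tilde\mu,\tilde\Lambda)$ minimize
$$\mathcal Q(\mu,\Lambda)=\frac1{2nd}\sum_{i,j,k,l}\hat s_{ik}\hat t_{jl}\Big[\ln\lambda_{kl}+\frac{(x_{ij}-\mu_{kl})^2}{\lambda_{kl}}\Big]+\mathcal P(\mu)$$
over all means and positive variances. Let $\tilde K$ and $\tilde L$ count the distinct rows and columns of $\tilde\mu$. Fused clusters are merged by adding their proportions and variational probabilities and averaging their variances. Let $(\tilde s,\tilde t)$ be the merged probabilities, either as they stand or after E-steps with the merged parameters. Our results cover both choices.

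## 4 Theoretical Properties

The data follow a fixed LBM with $K_0\le K$ row classes and $L_0\le L$ column classes, where $K$ and $L$ are fixed. True quantities carry a star. We call true groups *classes* and fitted groups *clusters*. The conditions are those of Cai et al., with the constants in (C1) enlarged if necessary.

- **(C1)** The true proportions are positive, and the true means and variances lie strictly inside the bounds in (1).
- **(C2)** No two rows of $\mu^*$ are equal, and no two columns are equal.
- **(C3)** $n,d\to\infty$ with $\ln d=o(n)$ and $\ln n=o(d)$.

We fix $0<c_0\le\min_{a,b}\{\pi_a^*/K,\rho_b^*/L\}$ and set
$$m=\min(n,d),\qquad\kappa=\ln(nd),\qquad r^2=\frac{\sqrt{(n+d)\kappa}}{nd}.$$
Condition (C3) says that $\kappa=o(m)$, or equivalently that $r^2=o((nd)^{-1/2})$. The positive constants $c$ and $C$ do not depend on $n$ or $d$ and may change from line to line.

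### 4.1 Theoretical Properties of Variational Estimators

The generalized row misclassification rate is
$$\mathrm M_{\rm row}(s)=\min_g\frac1n\sum_i\ \sum_{k:\,g(k)\ne z_i^*}s_{ik},$$
where $g$ runs over surjections $[K]\to[K_0]$. The column rate is defined in the same way, and we write $g$ for both maps. Let $\hat{\mathrm M}$ and $\tilde{\mathrm M}$ be the larger of the two rates for $(\hat s,\hat t)$ and for $(\tilde s,\tilde t)$.

**Theorem 1.** *Under (C1)–(C3), the following hold with probability tending to one.*

*(i) $\hat{\mathrm M}\le e^{-cm}$. In particular, $\hat{\mathrm M}=o_p((nd)^{-\delta})$ for every $\delta>0$. This part also holds when $c_0=0$.*

*(ii) $\sum_i\hat s_{ik}\ge cn$ and $\sum_j\hat t_{jl}\ge cd$ for all $k,l$.*

*(iii) For the minimizing maps $g$ and all $k,l$,*
$$|\hat\mu_{kl}-\mu^*_{g(k)g(l)}|+|\hat\lambda_{kl}-\lambda^*_{g(k)g(l)}|\le Cr.$$

Parts (i) and (ii) give Theorem 4.1(i) and (ii) of Cai et al. Their upper bounds on cluster sizes follow from the lower bounds when $K,L\ge2$. Part (iii) replaces their rate $(nd)^{-1/2}$.

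### 4.2 Theoretical Properties of Penalized Fusion

**Theorem 2.** *Assume (C1)–(C3), $\gamma/r^{1+\nu}\to\infty$ and $\sqrt{nd}\,\gamma\to0$. Then:*

*(i) $P(\tilde K=K_0,\ \tilde L=L_0)\to1$, and $\tilde{\mathrm M}=o_p((nd)^{-\delta})$ for every $\delta>0$.*

*(ii) For each $(a,b)\in[K_0]\times[L_0]$ and any $k\in g^{-1}(a)$, $l\in g^{-1}(b)$,*
$$\sqrt{nd}\,(\tilde\mu_{kl}-\mu^*_{ab})\xrightarrow{d}N\big(0,\ \lambda^*_{ab}/(\pi_a^*\rho_b^*)\big).$$

For the original weights ($\nu=1$), the admissible range is $r^2\ll\gamma\ll(nd)^{-1/2}$, which is nonempty under (C3). For cubed weights ($\nu=3$), the theorem covers the whole range $(nd)^{-1}\ll\gamma\ll(nd)^{-1/2}$ of Cai et al., because $r^4=o((nd)^{-1})$.

### 4.3 Necessity of the Correction

**Theorem 3.** *Assume (C1)–(C3), and let $K=K_0+1$, $L=L_0$ and $d\le n$.*

*(i) With probability bounded away from zero, every two rows of $\hat\mu$ are at distance at least $c\,n^{-1/4}d^{-1/2}$. Hence $\hat\mu$ is not $\sqrt{nd}$-consistent.*

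*(ii) If $\nu=1$ and $\gamma\,d\sqrt n\to0$, then $\liminf P(\tilde K=K_0+1)>0$.*

For example, $n=d$ and $\gamma=n^{-7/4}$ satisfy the hypotheses of Theorem 4.2 of Cai et al. and violate its conclusion, whatever the true parameters. Since $r^2\asymp\sqrt\kappa/(d\sqrt n)$ for $d\le n$, Theorems 2 and 3 locate the lower limit for $\gamma$ within a factor $\sqrt\kappa$. Transposition gives the example for $n\le d$.

Dropping constraints from (1) does not rescue the original pair of theorems. Suppose only the variance floor is imposed and Theorem 4.1(ii) of Cai et al. holds. With probability tending to one, the M-step then gives $\hat\pi_k,\hat\rho_l\ge c$, and it bounds $\hat\mu_{kl}^2$ and $\hat\lambda_{kl}$ by $\lambda_{\min}+(c^2nd)^{-1}\sum x_{ij}^2\le C$. The estimator is therefore a maximizer over a set of the form (1), and Theorems 1–3 apply to it.

## 5 Conclusion

Penalized fusion recovers the block structure and estimates the block means as accurately as if the labels were known. The penalty must be strong enough to close a fourth-root gap between redundant centers.

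We leave open the window of relative width $\sqrt\kappa$ between Theorems 2 and 3. For unconstrained proportions we prove label recovery, but we do not exclude vanishing clusters or analyze fusion in their presence. The example of Hartigan (1985) suggests that they may occur. The spatial smoothing step of Cai et al. does not enter their Theorems 4.1 and 4.2 and is not studied here.

## SUPPLEMENTARY MATERIAL

Bounds involving the data hold with probability tending to one, and $x\lesssim y$ means $x\le Cy$. The classes are $I_a=\{i:z_i^*=a\}$ and $J_b=\{j:w_j^*=b\}$.

Besides the classical limit theorems and Hoeffding's inequality, we use two standard bounds (Vershynin 2018, Chapter 2).

- *Bernstein.* If $\xi_1,\dots,\xi_N$ are independent and centered, with subexponential norms at most $M$, then $P\{|\sum\xi_i|>CM(\sqrt{Nu}+u)\}\le2e^{-u}$.
- *Khintchine.* For independent fair signs $\sigma_j$ and real numbers $a_j$, we have $E|\sum\sigma_ja_j|\ge c(\sum a_j^2)^{1/2}$.

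### S1 The Transfer Inequality

**Separated rows.** Fix a small $\sigma>0$. Call rows $i\ne i'$ *separated* if $|\langle x_{i\cdot}-x_{i'\cdot},x_{i''\cdot}\rangle|>\sigma d$ for some third row $i''$. Define separated columns likewise.

In any LBM with bounded parameters, given $z$, this inner product is a sum of $d$ i.i.d. subexponential terms with mean
$$\sum_l\rho_l(\mu_{z_il}-\mu_{z_{i'}l})\mu_{z_{i''}l}.$$
The mean is zero if $z_i=z_{i'}$. Let $B_0$ be the event that two separated rows, or two separated columns, share a label. Bernstein's inequality and a union bound over $n^3+d^3=e^{o(m)}$ triples give
$$P_\Theta(B_0)\le e^{-cm}.\tag{3}$$

In the true model, take $i\in I_a$ and $i'\in I_{a'}$ with $a\ne a'$. The means for $i''\in I_a$ and for $i''\in I_{a'}$ differ by $\sum_b\rho_b^*(\mu^*_{ab}-\mu^*_{a'b})^2>0$, so one of them is nonzero. Let $\Omega$ be the event that all classes are nonempty and that two rows or columns are separated exactly when their classes differ. For small $\sigma$, Bernstein's inequality and (3) give $P(\Omega)\to1$. On $\Omega$, the matrix $X$ determines $(z^*,w^*)$ up to $K_0!L_0!$ relabelings.

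**Rounding.** Let $h_0=1/(nd)$. Given $\Theta$ satisfying (1), round each mean to a nearest multiple of $h_0$, and each variance $\lambda$ to a multiple of $h_0$ in $[\lambda+h_0,\lambda+2h_0]$. Round the proportions up to multiples of $h_0$ and renormalize them. The results form a set $\mathcal N$ of size at most $(nd)^C$.

For $\lambda'>\lambda$, the ratio of the $N(\mu,\lambda)$ density to the $N(\mu',\lambda')$ density is at most
$$\sqrt{\lambda'/\lambda}\,\exp\{(\mu-\mu')^2/(2\lambda'-2\lambda)\}.$$
Each factor of $f_\Theta$ is thus at most $e^{Ch_0}$ times its rounded version. The rounding $\bar\Theta$ of $\hat\Theta$ therefore satisfies $f_{\hat\Theta}\le Cf_{\bar\Theta}$ everywhere.

**Lemma.** *There is a constant $C_0$ with the following property. Let $u=u_{nd}\ge0$, and for each $\Theta\in\mathcal N$ let $B_\Theta$ be an event concerning $(X,z,w)$ with $P_\Theta(B_\Theta)\le e^{-u}$. With probability tending to one, every distribution $q$ on the labels satisfies*
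$$\mathcal J(q,\hat\Theta)+u\,q(B_{\bar\Theta})\le\hat{\mathcal J}+C_0\kappa,\tag{4}$$
*where $X$ is held at its observed value. In particular, $u\,\hat q(B_{\bar\Theta})\le C_0\kappa$.*

*Proof.* The function
$$H(X)=\sum_{\Theta\in\mathcal N}\sum_{z,w}f_\Theta(X,z,w)\exp(u\mathbf 1_{B_\Theta})$$
has integral at most $2|\mathcal N|$. Let $f^*$ be the true complete density. At most $K_0!L_0!$ labelings are compatible with $X$ on $\Omega$, so
$$E\,\frac{\mathbf 1_\Omega H(X)}{f^*(X,z^*,w^*)}=\int\sum_{z^*,w^*}\mathbf 1_\Omega H(X)\,dX\le2K_0!L_0!\,|\mathcal N|.$$
Markov's inequality gives $H(X)\le(nd)^Cf^*(X,z^*,w^*)$.

Next, $\ln f^*(X,z^*,w^*)\le\hat{\mathcal J}$. Indeed, $\mathcal J$ takes this value if we represent each class by identical clusters with the true parameters, and divide its proportion and its members' probabilities evenly among them.

Finally, by Jensen's inequality, the left side of (4) is at most
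$$\ln\sum_{z,w}f_{\hat\Theta}(X,z,w)\exp(u\mathbf 1_{B_{\bar\Theta}})\le\ln(CH(X)).\qquad\blacksquare$$

The events may also depend on the maps $g$, since there are finitely many of these.

### S2 Proof of Theorem 1(i) and (ii)

Let rows $i,i'$ lie in different classes, and suppose $\hat s_{ik}\hat s_{i'k}>0$. Obtain $q$ from $\hat q$ by fixing $z_i=z_{i'}=k$. On $\Omega$ these rows are separated, so $q(B_0)=1$. Then (2), (3) and (4) give
$$\ln(\hat s_{ik}\hat s_{i'k})+cm\le C_0\kappa.$$
Let $g(k)$ be the class of a row that maximizes $\hat s_{ik}$, and treat the columns in the same way. Since $\kappa=o(m)$,
$$\hat s_{ik}\le e^{-cm}\ \text{ if }g(k)\ne z_i^*,\qquad\hat t_{jl}\le e^{-cm}\ \text{ if }g(l)\ne w_j^*.\tag{5}$$
The maps are onto, because each $\hat s_i$ and each $\hat t_j$ sums to one. This proves (i) without using $c_0>0$. It also shows that
$$\hat q\{g(z)=z^*,\ g(w)=w^*\}=1-o(1).\tag{6}$$

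Now let $c_0>0$. By Hoeffding's inequality, the event that some cluster has frequency below $c_0/2$ has $P_\Theta$-probability at most $e^{-cm}$. By the lemma its $\hat q$-probability is $o(1)$, and taking expectations under $\hat q$ gives (ii). Any other maps misassign a positive fraction of the mass, so our maps $g$ are the minimizing ones. $\blacksquare$

### S3 Proof of Theorem 1(iii)

By symmetry assume $n\ge d$. Let $\tau(x)=(\cos(x/\mu_{\max}),\sin(x/\mu_{\max}))$. Its mean under $N(\mu,\lambda)$ is $e^{-\lambda/(2\mu_{\max}^2)}\tau(\mu)$. On a neighborhood of the rectangle in (1), this is a smooth reparametrization of $(\mu,\lambda)$ with a smooth inverse. Write $\tau^*_{ab}$ for its true values.

Fix $\Theta\in\mathcal N$ and surjections $g$. Let $\pi_{k|a}$ and $\rho_{l|b}$ be the proportions conditioned on $g(k)=a$ and on $g(l)=b$. Define the errors and their averages
$$\Delta_{kl}=\int\tau\phi_{kl}-\tau^*_{g(k)g(l)},\quad\varepsilon=\max_{k,l}|\Delta_{kl}|,\quad R_{kb}=\sum_l\rho_{l|b}\Delta_{kl},\quad S_{al}=\sum_k\pi_{k|a}\Delta_{kl}.$$
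Let $\Gamma$ be the largest interaction $|\Delta_{kl}-\Delta_{kl'}-\Delta_{k'l}+\Delta_{k'l'}|$ with $g(k)=g(k')$ and $g(l)=g(l')$. Averaging over $k'$ and $l'$ gives
$$\varepsilon\le\Gamma+2\max|R_{kb}|+\max|S_{al}|.\tag{7}$$
We must show that $\varepsilon\lesssim r$ for $\Theta=\bar\Theta$ and the maps of S2.

**Step 1. The averages are small.** We claim that
$$\varepsilon^2\lesssim\frac1{\sqrt{nd}},\qquad|R_{kb}|^2\lesssim\frac{\sqrt{n\kappa}}{nd},\qquad|S_{al}|^2\lesssim\frac{\sqrt{d\kappa}}{nd}.\tag{8}$$

Put $y_{ij}=\tau(x_{ij})-\tau^*_{g(z_i)g(w_j)}$. For a nonempty set $J$ of columns, let
$$T_i(J)=\frac1{|J|}\Big(\Big|\sum_{j\in J}y_{ij}\Big|^2-\sum_{j\in J}|y_{ij}|^2\Big),\qquad v_i=\frac1{|J|}\Big|\sum_{j\in J}\Delta_{z_iw_j}\Big|^2.$$
Under $P_\Theta$, given the labels, the $T_i$ are independent and $v_i-\varepsilon^2\le ET_i\le v_i$. The $y_{ij}$ are bounded, so $T_i$ has subexponential norm at most $C(1+v_i)$ by Hoeffding's inequality. For $I=\{i:g(z_i)=a\}$ and $u\le2n$, Bernstein's inequality gives
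$$\Big|\sum_{i\in I}(T_i-ET_i)\Big|\le C\big(1+\max_{i\in I}v_i\big)\sqrt{nu}\tag{9}$$
with probability at least $1-2e^{-u}$.

Take $u$ to be a large multiple of $\kappa$. Outside an event of $P_\Theta$-probability at most $e^{-2C_0\kappa}$, the following statements then hold. The row and column cluster frequencies are within $C\sqrt{\kappa/n}$ and $C\sqrt{\kappa/d}$ of $\pi$ and $\rho$. Consequently $\sum_Iv_i\ge cn\max_Iv_i$, and (9) gives
$$\max_{i\in I}v_i\lesssim\frac1n\Big|\sum_{i\in I}T_i(J)\Big|+\varepsilon^2+\sqrt{\kappa/n}\tag{10}$$
for every $a$ and every union $J$ of column clusters. The transposed inequality holds too. By the lemma and (6), some labeling with $g(z)=z^*$ and $g(w)=w^*$ has all these properties for the observed $X$ and $\Theta=\bar\Theta$.

For this labeling, $y_{ij}=\tau(x_{ij})-\tau^*_{z_i^*w_j^*}$, which is centered under the true law. So (9) also applies under the true law, with $v_i=ET_i=0$. We use it twice.

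First take $u=2d$ and a union bound over all $J\subseteq[d]$. The first term on the right of (10) is then at most $C\sqrt{d/n}$. Choosing single clusters for $J$ gives $d\varepsilon^2\lesssim\sqrt{d/n}+\varepsilon^2$, which proves the first bound in (8).

Next take $u=\kappa$ and $J=J_b$. Allowing for the difference between the frequencies and $\rho$, we get
$$d\,|R_{kb}|^2\lesssim\sqrt{\kappa/n}+\kappa\varepsilon^2\lesssim\sqrt{\kappa/n}.$$
The transposed argument gives $n|S_{al}|^2\lesssim\sqrt{\kappa/d}$. This proves (8).

If $K=K_0$ or $L=L_0$, then $\Gamma=0$ and (7) finishes the proof. Steps 2 and 3 bound $\Gamma$ when both numbers are overspecified.

**Step 2. Many labels remain uncertain.** We claim that for some constant $\eta>0$ and all $k,l$,
$$\#\{j\in J_{g(l)}:\hat t_{jl}<\eta\}<\tfrac13\rho^*_{g(l)}d,\qquad\#\{i\in I_{g(k)}:\hat s_{ik}<\eta\}<\tfrac13\pi^*_{g(k)}n.\tag{11}$$

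Fix $(\Theta,g)$ satisfying (8), so that $d\varepsilon^2\lesssim1$. For other pairs, the event $B$ below is taken to be empty. Let $p_w$ be the joint density of $(X,g(z),w)$ under $P_\Theta$, as a function of $(X,g(z))$. Suppose that $g(w')=g(w)$ and that $w'$ differs from $w$ only on a set $F$ of $h$ columns. We first show that
$$\int p_w^2/p_{w'}\le C^hP_\Theta(w).\tag{12}$$

Given $g(z)$ and $w$, the rows are independent, and a row with $g(z_i)=a$ has density $p=\sum_k\pi_{k|a}\prod_j\phi_{kw_j}$. Define $p'$ in the same way from $w'$. Fix $k_0\in g^{-1}(a)$ and put $p_0=\prod_j\phi_{k_0w'_j}\le Cp'$. Under $p_0$, the functions
$$\psi_{kj}=\phi_{kw_j}/\phi_{k_0w'_j}-1,\qquad\psi'_{kj}=\phi_{kw'_j}/\phi_{k_0w'_j}-1$$
of the $j$th entry have mean zero and $L^2$ norm at most $C\varepsilon$. The terms of
$$\frac{p-p'}{p_0}=\sum_{U\subseteq[d]}\ \sum_k\pi_{k|a}\Big(\prod_{j\in U}\psi_{kj}-\prod_{j\in U}\psi'_{kj}\Big)$$
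are therefore orthogonal for different $U$. They vanish unless $U$ meets $F$.

For $U=\{j\}$, a first-order Taylor expansion in $\Delta$ bounds the norm by $C(\max|S_{al}|+\varepsilon^2)\lesssim n^{-1/2}$. The squared norms of the terms with $|U|\ge2$ total at most
$$Ch\varepsilon^2\{(1+C\varepsilon^2)^d-1\}\lesssim hd\varepsilon^4\lesssim h/n.$$
Thus $\int p^2/p'=1+\int(p-p')^2/p'\le1+Ch/n$. Multiplying over the rows and using $P_\Theta(w)/P_\Theta(w')\le C^h$ proves (12).

Now fix $l$, and let $b=g(l)$ and $h=\lceil2\eta d\rceil$. The set $A=\{j:\hat t_{jl}<\eta\}$ is a function of $X$. Let $B$ be the event that at least $\rho_b^*d/3$ columns of $A$ have $g(w_j)=b$, while at most $h$ columns of $A$ have $w_j=l$.

On $B$, choose a set $F$ of $h$ columns of $A$ with $g(w_j)=b$ and $w_j\ne l$, and relabel them $l$ to obtain $w^F$. For small $\eta$ there are at least $(cd/h)^h$ choices. Given $X$, a labeling $w'$ arises from at most $(4L)^h$ pairs $(w,F)$, since $F$ lies among the at most $2h$ columns of $A$ that $w'$ labels $l$. By Cauchy–Schwarz and (12),
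$$\Big(\frac{cd}h\Big)^hP_\Theta(B)\le\int\sum_{(w,F)}p_w\le\Big(\int\sum_{(w,F)}\frac{p_w^2}{p_{w^F}}\Big)^{1/2}\Big(\int\sum_{(w,F)}p_{w^F}\Big)^{1/2}\le\Big\{\binom dhC^h(4L)^h\Big\}^{1/2}.$$
The constants do not depend on $\eta$. Hence $P_\Theta(B)\le(Ch/d)^{h/2}\le e^{-h}$ for small $\eta$, and the lemma gives $\hat q(B)=o(1)$.

Under $\hat q$, the expected number of columns of $A$ labeled $l$ is at most $\eta d\le h/2$. If the first bound in (11) failed, Markov's inequality and (6) would give $\hat q(B)\ge1/2-o(1)$, a contradiction.

For rows, use the complete density $f_\Theta$ in place of $p_w$. Changing $h$ row labels within their classes affects $hd$ entries, so the analogue of (12) follows from $(1+C\varepsilon^2)^{hd}\le C^h$. The same counting argument gives the second bound in (11).

**Step 3. The interactions are small.** We show that otherwise a distribution with correlated labels would violate (4). The gain from such correlation is familiar as the Onsager correction to mean-field theory (Thouless et al. 1977).

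Take $k\ne k'$ and $l\ne l'$ with $g(k)=g(k')$ and $g(l)=g(l')$. By (11), there is a set $I$ of at least $cn$ rows with $\hat s_{ik},\hat s_{ik'}\ge\eta$, and a set $J$ of at least $cd$ columns with $\hat t_{jl},\hat t_{jl'}\ge\eta$. In this step all densities are evaluated at $\hat\Theta$. The function
$$D=\ln\frac{\phi_{kl}\,\phi_{k'l'}}{\phi_{kl'}\,\phi_{k'l}}$$
is a polynomial of degree at most two. By (8), its coefficient vector has norm $\|D\|\lesssim d^{-1/2}$.

Draw $w$ from $\hat t$, and put
$$\xi_{ij}=\ln(\phi_{kw_j}/\phi_{k'w_j})(x_{ij}),\qquad Y_i=\sum_j(\xi_{ij}-E_w\xi_{ij}).$$
Given $w$, draw the $z_i$ independently from $\hat s_i$, except that for $i\in I$ we move mass $\beta\,\mathrm{sign}(Y_i)$ from $k'$ to $k$, where $0\le\beta\le\eta$. Call the joint law $q$. Each modified row gains $\beta E_w|Y_i|$ from its correlation with $w$. By (2), it loses a Kullback–Leibler divergence, which is at most $2\beta^2/\eta$. So (4) with $u=0$ gives
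$$\beta\sum_{i\in I}E_w|Y_i|-2n\beta^2/\eta\le\mathcal J(q,\hat\Theta)-\hat{\mathcal J}\le C_0\kappa.\tag{13}$$

Let $\xi'_{ij}$ be independent copies of the $\xi_{ij}$. Symmetrization, Khintchine's inequality and Cauchy–Schwarz give
$$E_w|Y_i|\ge\frac c{\sqrt d}\sum_jE|\xi_{ij}-\xi'_{ij}|\ge\frac{c\eta^2}{\sqrt d}\sum_{j\in J}|D(x_{ij})|.$$
For $D\ne0$, the set $\{|D|\le\theta\|D\|\}$ consists of at most two intervals. By compactness of the unit sphere of coefficients, its probability under each true normal law tends to zero as $\theta\to0$, uniformly in $D$. Apply the Glivenko–Cantelli theorem in each true block. For a small fixed $\theta$, every such set then contains fewer than $|I||J|/2$ entries of $X$. Hence $\sum_{I\times J}|D(x_{ij})|\ge c\,nd\|D\|$.

Taking $\beta$ to be a small multiple of $\sqrt d\,\|D\|$ in (13) yields $nd\|D\|^2\lesssim\kappa$. The coefficients of $x$ and $x^2$ in $D$ are the interactions of the natural parameters. These parameters depend smoothly on $\Delta$, with an invertible derivative. Therefore
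$$\Gamma\lesssim\sqrt{\kappa/(nd)}+\varepsilon^2+h_0\lesssim r.$$
Together with (7) and (8), this proves (iii). $\blacksquare$

### S4 Proof of Theorem 2

By Theorem 1(iii), $\hat\mu_{kl}$ and $\hat\lambda_{kl}$ are interior to (1), so they are the weighted mean and variance of their block. Put $\omega_{kl}=(nd)^{-1}\sum_{i,j}\hat s_{ik}\hat t_{jl}\ge c$. Then
$$\mathcal Q(\mu,\Lambda)=\frac12\sum_{k,l}\omega_{kl}\Big[\ln\lambda_{kl}+\frac{\hat\lambda_{kl}+(\mu_{kl}-\hat\mu_{kl})^2}{\lambda_{kl}}\Big]+\mathcal P(\mu).$$
The minimizing variance is $\hat\lambda_{kl}+(\mu_{kl}-\hat\mu_{kl})^2$. Up to a constant, substituting it leaves
$$\frac12\sum_{k,l}\omega_{kl}\ln\{1+(\mu_{kl}-\hat\mu_{kl})^2/\hat\lambda_{kl}\}+\mathcal P(\mu).$$
It follows that
$$\|\tilde\mu-\hat\mu\|^2\lesssim\|\mu-\hat\mu\|^2+\mathcal P(\mu)\tag{14}$$
for any $\mu$ that keeps the right side bounded.

Let $V$ be the space of matrices whose $(k,l)$ entry depends only on $(g(k),g(l))$. Write $\mathcal P=\mathcal P_{\rm in}+\mathcal P_{\rm out}$, where $\mathcal P_{\rm in}$ collects the pairs of clusters with the same class. By Theorem 1(iii) and (C2), $\mathcal P_{\rm out}$ is $C\gamma$-Lipschitz. The part $\mathcal P_{\rm in}$ vanishes on $V$ and satisfies
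$$\mathcal P_{\rm in}(\mu)\ge c\gamma r^{-\nu}\,\mathrm{dist}(\mu,V).$$
Applying (14) to $\mu=(\mu^*_{g(k)g(l)})$ shows that $\tilde\mu$ is consistent and that $\tilde\lambda_{kl}=\lambda^*_{g(k)g(l)}+O(r+\gamma)$.

**Fusion.** With $\tilde\Lambda$ fixed, $\tilde\mu$ minimizes $\frac12\|\mu-\hat\mu\|_\circ^2+\mathcal P(\mu)$, where $\|\cdot\|_\circ$ is the Euclidean norm with weights $\omega_{kl}/\tilde\lambda_{kl}\asymp1$. Let $\Pi$ be the orthogonal projection onto $V$ in this norm. Since $\|\hat\mu-\Pi\hat\mu\|_\circ\lesssim r$, comparing $\tilde\mu$ with $\Pi\tilde\mu$ gives
$$0\ge(c\gamma r^{-\nu}-Cr-C\gamma)\,\|\tilde\mu-\Pi\tilde\mu\|_\circ.$$
The bracket is eventually positive, so $\tilde\mu\in V$. Consistency and (C2) now give $\tilde K=K_0$ and $\tilde L=L_0$.

**Labels.** The merged probabilities inherit (5), and an E-step preserves a bound of this form. Indeed, the merged means and variances are consistent, and the proportions are bounded below. So the updated log-odds of class $z_i^*$ against another class $a$ equal
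$$\sum_j\ln\frac{\phi^*_{z_i^*w_j^*}}{\phi^*_{aw_j^*}}(x_{ij})+o(1)\sum_j(1+x_{ij}^2).$$
The first sum has mean at least $cd$ by (C2). Bernstein's inequality and (C3) show that the log-odds exceed $cd/2$ for all $i$ and $a\ne z_i^*$. The columns are treated identically. Thus $\tilde{\mathrm M}\le e^{-cm}$, which proves (i).

**Normality.** Comparing $\tilde\mu$ with $\Pi\hat\mu$ inside $V$ gives $\frac12\|\tilde\mu-\Pi\hat\mu\|_\circ^2\le C\gamma\|\tilde\mu-\Pi\hat\mu\|_\circ$. Hence $\tilde\mu=\Pi\hat\mu+O(\gamma)$.

On block $(a,b)$, the matrix $\Pi\hat\mu$ averages the $\hat\mu_{kl}$ with weights $\omega_{kl}/\tilde\lambda_{kl}$. These means differ by $O(r)$ and the variances differ by $O(r+\gamma)$. Using the weights $\omega_{kl}$ instead therefore changes the average by $O(r^2+r\gamma)$. By (5), the resulting average is within $Ce^{-cm}$ of the sample mean $\bar x_{ab}$ over $I_a\times J_b$. Thus
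$$\tilde\mu_{kl}=\bar x_{ab}+O(\gamma+r^2+e^{-cm})=\bar x_{ab}+o((nd)^{-1/2}).$$
Given the true labels, $\bar x_{ab}\sim N(\mu^*_{ab},\lambda^*_{ab}/(|I_a||J_b|))$. Since $|I_a||J_b|/(nd)\to\pi_a^*\rho_b^*$ in probability, (ii) follows. $\blacksquare$

For $\nu=3$ and $nd\gamma\to\infty$, the proof of (i) works with $(nd)^{-1/4}$ in place of $r$. It then needs only the first bound in (8), and Steps 2 and 3 of S3 can be omitted.

### S5 Proof of Theorem 3

Since $L=L_0$, only Step 1 of S3 is needed for Theorem 1(iii) here. Exactly one row class $a$ has two clusters. Call them $1$ and $2$, and let $p_1,p_2\ge c$ be their fitted conditional proportions. All other pairs of rows of $\hat\mu$ are a constant distance apart.

**Reduction to a mixture.** Let $\mathcal J_0(\Theta)$ be the maximum of $\mathcal J$ over those $(s,t)$ that put no mass on a cluster of the wrong class. By (5), removing the misplaced mass from $(\hat s,\hat t)$ and renormalizing changes $\mathcal J$ by $o_p(1)$. So $\hat\Theta$ maximizes $\mathcal J_0$ up to $o_p(1)$.

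Condition on the true labels. The expansions below hold for each fixed class, and hence for the random class $a$. Let $N=|I_a|$, and let $e_{ij}$ be $x_{ij}$ standardized by its true mean and variance. For $i\in I_a$, let $y_i\in\mathbb R^{2L_0}$ have coordinates
$$|J_b|^{-1/2}\sum_{j\in J_b}e_{ij},\qquad(2|J_b|)^{-1/2}\sum_{j\in J_b}(e_{ij}^2-1),\qquad b\in[L_0].$$
The $y_i$ are i.i.d., centered and uniformly subexponential, with identity covariance $\mathbf I$. Their moments converge to standard normal moments.

The likelihood ratio of row $i$ under cluster $k$ against the truth is $\exp\{\theta_k^\top y_i-G(\theta_k)\}$. Here $G$ is the cumulant generating function of $y_i$, and $\theta_k$ is the natural parameter, whose first coordinate is
$$\theta_{k1}=\sqrt{|J_1|\lambda^*_{a1}}\,(\mu_{k1}-\mu^*_{a1})/\lambda_{k1}.\tag{15}$$
With the other parameters fixed, $\mathcal J_0$ equals a constant plus $\sum_{i\in I_a}\ln(1+U_i)$, where
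$$U_i=\sum_{k=1}^2p_k\exp\{\theta_k^\top y_i-G(\theta_k)\}-1.$$
Theorem 1(iii) gives $|\hat\theta_k|\le\delta_n:=C(\ln n/n)^{1/4}$.

**Expansion.** Put $\alpha=\sqrt N\sum_kp_k\theta_k$ and $W=\sqrt N\sum_kp_k\theta_k\theta_k^\top$. The terms of $U_i$ of orders one and two in $\theta$ are
$$V_i=N^{-1/2}\{\alpha^\top y_i+\tfrac12\langle W,y_iy_i^\top-\mathbf I\rangle\}.$$
The coefficients of orders three and four have bounded variance, and they have mean zero because a likelihood ratio has mean one. Also $\max_i|y_i|=O_p(\ln n)$. Uniformly over $|\theta_k|\le\delta_n$, we thus have $\max_i|U_i|=o_p(1)$ and
$$\sum_i(U_i-V_i)=O_p(\sqrt n\,\delta_n^3+n\delta_n^5)=o_p(1),\qquad\sum_i(U_i-V_i)^2=O_p(n\delta_n^6)=o_p(1).$$
The law of large numbers gives $\sum_iV_i^2=(1+o_p(1))(|\alpha|^2+\frac12\|W\|_F^2)$. Let
$$\zeta=N^{-1/2}\sum_iy_i,\qquad Z=N^{-1/2}\sum_i(y_iy_i^\top-\mathbf I).$$
Expanding the logarithm and completing squares, we obtain
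$$\mathcal J_0=\text{const}-\tfrac12|\alpha-\zeta|^2-\tfrac14\|W-Z\|_F^2+o_p(1+|\alpha|^2+\|W\|_F^2).\tag{16}$$

**Separation of the centers.** The matrix $Z$ converges in law to a nondegenerate Gaussian symmetric matrix, independently across classes. Let $\mathbf e$ be the first coordinate vector. With probability bounded away from zero, $\|Z-\mathbf e\mathbf e^\top\|_F\le1/4$ in every class. Work on this event.

The feasible choice
$$\theta_1=N^{-1/2}\zeta+N^{-1/4}\sqrt{p_2/p_1}\,\mathbf e,\qquad\theta_2=N^{-1/2}\zeta-N^{-1/4}\sqrt{p_1/p_2}\,\mathbf e$$
has $\alpha=\zeta$ and $W=\mathbf e\mathbf e^\top+o_p(1)$. Comparing the estimator with it in (16) first gives $\hat\alpha,\hat W=O_p(1)$, and then $\|\hat W-Z\|_F\le1/4+o_p(1)$. Hence
$$\tfrac12-o_p(1)\le\hat W_{11}=N^{-1/2}\hat\alpha_1^2+\sqrt N\,p_1p_2(\hat\theta_{11}-\hat\theta_{21})^2,$$
so $|\hat\theta_{11}-\hat\theta_{21}|\ge cn^{-1/4}$. By (15) and Theorem 1(iii),
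$$\hat\theta_{11}-\hat\theta_{21}=\sqrt{|J_1|/\lambda^*_{a1}}\,(\hat\mu_{11}-\hat\mu_{21})+O(\sqrt d\,r^2),$$
and $\sqrt d\,r^2=o(n^{-1/4})$. This proves (i).

For (ii), note that $\mathcal P(\hat\mu)\le C\gamma$ when $\nu=1$. Taking $\mu=\hat\mu$ in (14) gives
$$\|\tilde\mu-\hat\mu\|\lesssim\sqrt\gamma=o(n^{-1/4}d^{-1/2}).$$
On the event in (i), all $K_0+1$ rows of $\tilde\mu$ are therefore distinct. $\blacksquare$

## References

Alquier, P. and Ridgway, J. (2020). Concentration of tempered posteriors and of their variational approximations. *Annals of Statistics* 48.

Brault, V., Keribin, C. and Mariadassou, M. (2020). Consistency and asymptotic normality of latent block model estimators. *Electronic Journal of Statistics* 14.

Cai, B., Chen, Y., Fang, K. and Lin, X. (2026). Fused spatial latent block models for co-clustering. arXiv:2606.04495.

Cerqueira, A. and Leonardi, F. (2020). Estimation of the number of communities in the stochastic block model. *IEEE Transactions on Information Theory* 66.

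Cerqueira, A., Leonardi, F. and Matias, C. (2026). Sharp penalization for stochastic block model order estimation. arXiv:2612.10641.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Annals of Statistics* 23.

Govaert, G. and Nadif, M. (2003). Clustering with block mixture models. *Pattern Recognition* 36.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II.

Manole, T. and Khalili, A. (2021). Estimating the number of components in finite mixture models via the Group-Sort-Fuse procedure. *Annals of Statistics* 49.

Pham, T. M., Le, D. and Ho, N. (2026). Weak limits and phase transitions in variational inference for mixture models. arXiv:2612.16309.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission* 23.

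Thouless, D. J., Anderson, P. W. and Palmer, R. G. (1977). Solution of 'Solvable model of a spin glass'. *Philosophical Magazine* 35.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, F. and Gao, C. (2020). Convergence rates of variational posterior distributions. *Annals of Statistics* 48.

Zhang, Y., Levina, E. and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika* 104.

Zhao, Y., Hao, N. and Zhu, J. (2024). Variational estimators of the degree-corrected latent block model for bipartite networks. *Journal of Machine Learning Research* 25.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* 101.
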